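# Sharp Decay Conditions for Total Variation Superiorization of Statistical Tomographic Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast proximal total variation steps must be switched off for superiorized EM and string-averaging EM to remain maximum likelihood methods. For EM with smoothing parameters $\gamma_k\downarrow0$, the likelihood is maximized on every problem if and only if $\liminf\gamma_{k+1}/\gamma_k=0$. Summability is neither necessary nor sufficient. On $n$ pixels, the critical ratio of a geometric schedule is exactly $2/n$ for the anisotropic total variation, and within a factor of two of this for the isotropic one. Under polynomial schedules, a source carrying any fraction below one half of the activity can be erased permanently, even with exact data and a nearly diagonal system matrix. We explain the mechanism and give a simple repair.

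## 1 Introduction

The EM algorithm [14] and its incremental relatives RAMLA [2] and SAEM [6] maximize the Poisson likelihood by multiplicative updates. Superiorization places a small smoothing step between the updates, and lets its size vanish so that the limit should still be a maximum likelihood image.

Garduño and Herman [5] applied this idea to EM with the total variation (TV). Luo and Zhou [9] proved convergence when every perturbation passes a test that involves the unknown limit, and observed that the test makes the perturbations decay very quickly. Jin, Censor and Jiang [8] allowed summable perturbations, assuming strong convexity and a summable difference between the scaled and unscaled gradients. Helou, Zibetti and Miqueles [7] superiorized EM and SAEM with the proximal operator of TV. They noted that they could not exclude non-optimal limits at which pixels vanish, and designed a stabilized method for that reason. Methods which adapt the denoising step to the EM surrogate [10, 11] solve a penalized problem and address a different question.

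In the present paper we ask: *for which schedules does the proximal superiorization of [7] still maximize the likelihood?* The perturbations here are not chosen by an adversary. They are exact denoising steps, which preserve the total activity and keep every pixel positive. One would expect a feature removed by early smoothing to return once the smoothing fades.

Theorem 1 gives a necessary and sufficient condition on the schedule, for EM and SAEM together. It assumes nothing about boundedness, strict convexity or summability. Schedules of the orders used in [7] violate it. Theorem 2 locates the threshold on a fixed grid, and Theorem 3 shows that non-optimal limits attract open sets of images for general system matrices. To our knowledge, earlier work provides only sufficient conditions.

### 1.1 The Emission Model

The pixels form the periodic grid $V=(\mathbb Z/N\mathbb Z)^2$, as in [7], with $N\ge3$ and $n=N^2$. A *problem* consists of a nonnegative matrix $R=(r_{ij})$ without zero rows or columns and a nonzero data vector $b\ge0$. We minimize
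$$f(x)=\sum_i\{(Rx)_i-b_i\log(Rx)_i\}$$
over $\Omega=\{x\ge0:(Rx)_i>0\text{ whenever }b_i>0\}$, and write $f^*$ for the minimum.

### 1.2 The EM Operator

Define
$$p_j=\sum_ir_{ij},\qquad \mu_j(x)=\frac1{p_j}\sum_{i:\,b_i>0}\frac{r_{ij}b_i}{(Rx)_i},\qquad M(x)_j=x_j\mu_j(x).$$
The EM operator $M$ maps $\Omega$ continuously into itself. Since $\partial_jf=p_j(1-\mu_j)$, an image is optimal exactly when $M(x)=x$ and $\mu_j(x)\le1$ for all $j$.

Jensen's inequality gives the classical bound
$$f(z)-f(x)\le\sum_jp_j\{z_j-x_j-M(x)_j\log(z_j/x_j)\},\tag{1}$$
where logarithms with zero coefficient are omitted. Taking $z=M(x)$ shows that $\phi:=f-f\circ M$ is nonnegative and vanishes only at fixed points of $M$.

## 2 Algorithm Description

We study the iteration
$$x^{k+1/2}=\mathcal O(\lambda_k,x^k),\qquad x^{k+1}=P_{\gamma_k}(x^{k+1/2}),\qquad x^0>0,\tag{2}$$
where $\mathcal O$ is the SAEM operator and $P_\gamma$ is TV denoising. We write $\gamma_k=\lambda_k\zeta_k$ and assume throughout that
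$$0<\lambda_k\le1,\qquad\sum_k\lambda_k=\infty,\qquad 0<\zeta_{k+1}\le\zeta_k,\qquad\zeta_k\to0.$$

The decisive quantity compares $\zeta_k$ with its running average:
$$\bar\zeta_0=\zeta_0,\qquad\bar\zeta_{k+1}=(1-\lambda_k)\bar\zeta_k+\lambda_k\zeta_k,\qquad\alpha:=\liminf_{k\to\infty}\frac{\zeta_k}{\bar\zeta_k}.\tag{3}$$
We have $\zeta_k\le\bar\zeta_k\to0$, so $0\le\alpha\le1$. If $\lambda_k\equiv1$, then $\alpha=\liminf\gamma_{k+1}/\gamma_k$.

If $\zeta_k/\zeta_{k+1}=1+o(\lambda_k)$, then $\alpha=1$. Indeed, $t_k=\bar\zeta_k/\zeta_k-1$ eventually satisfies $t_{k+1}\le(1-\lambda_k/2)t_k+o(\lambda_k)$. This covers the schedules of [7], where $\gamma_k\propto(k+1)^{-1-\varepsilon}$ and either $\lambda_k=1$ or $\lambda_k\propto(k^{0.51}/s+1)^{-1}$.

### 2.1 String-Averaging Expectation Maximization

Split the data indices into $s$ ordered strings $I_1,\dots,I_s$. Each string starts from $u=x$ and performs, for each of its indices $i$ in turn,
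$$u_j\leftarrow u_j\Big[1-s\lambda\frac{r_{ij}}{p_j}\Big(1-\frac{b_i}{(Ru)_i}\Big)\Big]\qquad(j\in V).$$
The mean of the $s$ results is $\mathcal O(\lambda,x)$. The stepsize of [7] is our $s\lambda$.

If all strings are singletons, then
$$\mathcal O(\lambda,x)=(1-\lambda)x+\lambda M(x),\tag{4}$$
which is EM when $\lambda=1$. We allow singleton strings for every schedule. We allow arbitrary strings when $\lambda_k\to0$ and $s\lambda_kr_{ij}<p_j$ for all $i,j,k$, which keeps the subiterates positive.

**Proposition 1.** *Suppose that the strings are singletons and $\lambda\le1$, or that $s\lambda\le1/2$. There is $C>0$, depending only on the problem, such that for $x>0$ and $y=\mathcal O(\lambda,x)$:*

*(a) $(1-\lambda)x_j\le y_j\le(1-\lambda/2)x_j+C\lambda$;*

*(b) $(Ry)_i\ge(1-\lambda)(Rx)_i+\lambda/C$ whenever $b_i>0$;*

*(c) $y_j=x_j[1-\lambda+\lambda(\mu_j(x)+\epsilon_j)]$, where $\epsilon=0$ for singletons, and otherwise $\epsilon=O(\lambda)$ uniformly for $x$ in a compact subset of $\Omega$.*

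*Proof.* Step $i$ multiplies $u_j$ by $1-s\lambda r_{ij}/p_j$ and adds $s\lambda a_{ij}$, where
$$a_{ij}=\frac{b_ir_{ij}u_j}{p_j(Ru)_i}\in\Big[0,\frac{b_i}{p_j}\Big],\qquad\sum_jr_{ij}a_{ij}\ge b_i\min_{j:\,r_{ij}>0}\frac{r_{ij}}{p_j}.$$
For singletons, $y_j=(1-\lambda)x_j+\lambda\sum_ia_{ij}$ and all three claims follow.

Otherwise, the numbers $t_l=s\lambda\sum_{i\in I_l}r_{ij}/p_j$ are at most $1/2$ and have mean $\lambda$. The product of the factors along string $l$ lies in $[1-t_l,1-t_l/2]$. Each added term is subsequently multiplied by a number in $[1/2,1]$. Averaging gives (a) and (b).

All subiterates satisfy $u\ge x/2$, so the ratios $b_i/(Ru)_i$ are bounded when $x$ lies in a compact subset of $\Omega$. Hence $u_j=x_j(1+O(\lambda))$ and $b_i/(Ru)_i=b_i/(Rx)_i+O(\lambda)$. Expanding the product along each string and averaging gives (c). ∎

### 2.2 The Superiorization Sequence

Let $e_1,e_2$ be the unit steps of the grid. For $q\in\{1,2\}$, set
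$$TV(x)=\sum_{v\in V}\big\|(x_v-x_{v-e_1},\,x_v-x_{v-e_2})\big\|_q,\qquad P_\gamma(y)=\arg\min_x\tfrac12\|x-y\|^2+\gamma\,TV(x).$$
The isotropic case $q=2$ is the one used in [7], whose parameter is our $2\gamma$. The nonnegativity constraint imposed there is inactive, by Proposition 2(b) below. Statements hold for both values of $q$ unless one is specified.

Put $w=2^{1/q-1}$ and $d=2+2w$. Then $d=TV(\delta_v)$ for the unit point source $\delta_v$.

A *line* is a row or column of the grid. It is *mixed* for $S\subset V$ if it meets both $S$ and $S^c$. The perimeter $\operatorname{Per}(S)$ is the number of edges between $S$ and $S^c$, and each mixed line contains at least two of them. A nonempty proper subset has at least two mixed lines, so its perimeter is at least $4$.

We have $x=P_\gamma(y)$ if and only if $\xi=(y-x)/\gamma\in\partial TV(x)$, that is,
$$\xi\in\partial TV(0)\quad\text{and}\quad\langle\xi,x\rangle=TV(x).\tag{5}$$

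By the chain rule, $\xi_j$ is the net outflow from $j$ of a flow on the edges. On an edge whose endpoints differ by $t\ne0$, the flow runs from the higher value to the lower. Its size is $1$ if $q=1$. If $q=2$, its size is $|t|/\sqrt{t^2+t'^2}$, where $t'$ is the other difference in the same term of $TV$. Summing over a sublevel set $S$ of $x$ gives a familiar balance (compare [3, 13]):
$$\sum_{j\in S}x_j=\sum_{j\in S}y_j+\gamma\Phi(S).\tag{6}$$
Here the inflow $\Phi(S)$ is nonnegative, and it equals $\operatorname{Per}(S)$ when $q=1$.

**Proposition 2.** *Let $x=P_\gamma(y)$, where $y_j\ge a\ge0$ for all $j$. Then:*

*(a) $|x_j-y_j|\le d\gamma$;*

*(b) $\min x\ge a+\kappa\min\{\gamma,\max x-a\}\ge a$, where $\kappa=2^{-n}/n$;*

*(c) if $x_j<\max x$, then $x_j\ge\theta y_j$, where $\theta=2/n$ for $q=1$ and $\theta=1/(n-1)$ for $q=2$.*

*Proof.* Claim (a) follows from $|\xi_j|\le TV(\delta_j)$.

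For (b), subtract a constant so that $a=0$. Applying (6) to the set of minimal pixels gives $x\ge0$. Sort the values as $t_1\le\dots\le t_n$. If $t_{i+1}\le2t_i$ for all $i$, then $t_1\ge2^{-n}t_n$ and we are done.

Otherwise take the first $i$ with $t_{i+1}>2t_i$, and let $S=\{x\le t_i\}$. By periodicity, some $v\in S$ has $v-e_1$ or $v-e_2$ outside $S$. In absolute value, a difference across the boundary of $S$ exceeds $t_i$, and a difference inside $S$ does not. The larger difference in the term at $v$ therefore crosses the boundary, so $\Phi(S)\ge1/\sqrt2$. Thus $nt_i\ge\gamma/\sqrt2$ and $t_1\ge2^{2-n}t_i\ge\kappa\gamma$.

For (c), apply (6) to $S=\{x\le x_j\}\ne V$ to obtain
$$(n-1)x_j\ge y_j+\gamma\Phi(S).$$
This settles $q=2$. For $q=1$ we have $\Phi(S)\ge4$, and adding $x_j\ge y_j-4\gamma$ gives $nx_j\ge2y_j$. ∎

Since $P_\gamma$ preserves the sum of the pixels, (b) shows that every $x^k$ in (2) is positive. The next fact will allow us to compute some proximal steps exactly.

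**Proposition 3.** *Let $N\ge9$, $h=(0,0)$ and $\ell=(2,2)$. Suppose that $\xi$ has sum zero, that $\xi_h,\xi_\ell\le d$, that its other entries are nonpositive, and that every entry is at least $-2d/(n-2)$. Then $\xi\in\partial TV(0)$.*

*Proof.* Give weight $w$ to both edges in each term of $TV$, with four exceptions. In the term at $z+e_i$, where $z\in\{h,\ell\}$, give weight $1$ to the edge ending at $z$ and weight $0$ to the other edge.

By Hölder's inequality, $TV(x)$ is at least the weighted sum of the absolute differences of $x$. By integration over level sets, it suffices to prove
$$\xi(S):=\sum_{j\in S}\xi_j\le\operatorname{cut}(S)\qquad\text{for all }S\subset V,$$
where $\operatorname{cut}(S)$ is the total weight of the edges between $S$ and $S^c$. The four edges of weight zero lie one in each of the lines $\{v_i=1\}$ and $\{v_i=3\}$, $i=1,2$. Every mixed line therefore contributes at least $w$.

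Suppose that $S$ contains a full line. Every perpendicular line meeting $S^c$ is then mixed and holds at most $N-1$ pixels of $S^c$. Since $2d/w\le4+4\sqrt2<(n-2)/(N-1)$,
$$\operatorname{cut}(S)\ge\frac{w|S^c|}{N-1}\ge\frac{2d|S^c|}{n-2}\ge-\xi(S^c)=\xi(S).$$

Suppose now that $S$ contains no full line. Take $z\in S\cap\{h,\ell\}$ and $i\in\{1,2\}$. The line through $z$ in direction $e_i$ is mixed and has no edge of weight zero. If $z+e_i\notin S$, it contributes at least $1+w=d/2$. If $z+e_i\in S$, it contributes at least $2w$, and the perpendicular line through $z+e_i$ contributes at least $w$, for a total of $3w\ge d/2$. The eight lines involved are distinct. Hence $\operatorname{cut}(S)\ge d\,|S\cap\{h,\ell\}|\ge\xi(S)$. ∎

## 3 Theoretical Convergence Analysis

### 3.1 The Implicit Objective Function

We begin with the reason to expect failure. Silverman et al. [12] related linearly smoothed EM, approximately, to a penalty on the square root of the image. For anisotropic TV there is an exact relation, and it involves the logarithm. It rests on an invariance which Dümbgen and Kovac [4, §3.2] used for Poisson regression on a line.

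**Proposition 4.** *Let $q=1$ and $p_j\equiv1$, and let $\mathcal O$ be given by (4). Define*
$$F_\zeta(x)=f(x)+\zeta\,TV(\log x).$$
*For $x>0$ and $z=P_{\lambda\zeta}(\mathcal O(\lambda,x))$,*
$$F_\zeta(z)\le F_\zeta(x)-\frac1\lambda\sum_j\{z_j\log(z_j/x_j)-z_j+x_j\}.$$
*Moreover, $z=x$ if and only if $x$ is stationary for $F_\zeta$.*

*Proof.* For $q=1$, the subdifferential of $TV$ depends only on the signs of the differences. Thus $y=\mathcal O(\lambda,x)$ satisfies $y=z+\lambda\zeta\xi$ with $\xi\in\partial TV(z)=\partial TV(\log z)$.

Multiply (1) by $\lambda$ and add to its right side the nonnegative quantity $(1-\lambda)\sum_j\{z_j-x_j-x_j\log(z_j/x_j)\}$. This gives
$$\lambda(f(z)-f(x))\le\sum_j\{z_j-x_j-y_j\log(z_j/x_j)\}.$$
Now substitute for $y$ and use $\langle\xi,\log z-\log x\rangle\ge TV(\log z)-TV(\log x)$.

Finally, $z=x$ means $0\in\operatorname{diag}(x)\nabla f(x)+\zeta\,\partial TV(\log x)$. This is stationarity in the variables $\log x$. ∎

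For an image of order $1$ on a set $W$ and of order $\zeta$ elsewhere, the penalty is $\zeta\log(1/\zeta)\operatorname{Per}(W)+O(\zeta)$. It therefore resists the creation of new support. The proofs below do not use Proposition 4 or its extra hypotheses.

### 3.2 The Decay Criterion

The first result holds for general perturbations. Its middle part is a standard Lyapunov argument from stochastic approximation [1].

**Proposition 5.** *Let $x^{k+1}=\mathcal O(\lambda_k,x^k)+\sigma^k$ be a positive sequence with $\sigma^k=o(\lambda_k)$. Then it stays in a compact subset of $\Omega$, the values $f(x^k)$ converge, and $\mu(x^k)$ converges to a vector $\mu^\infty$. Furthermore, $f(x^k)\to f^*$ if and only if $\max_j\mu_j^\infty\le1$.*

*Proof.* For large $k$, Proposition 1 gives
$$x_j^{k+1}\le\max\{x_j^k,2C+2\},\qquad(Rx^{k+1})_i\ge\min\{(Rx^k)_i,1/(2C)\}\quad\text{if }b_i>0.$$
So the sequence lies in a compact set $Q\subset\Omega$, and
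$$x^{k+1}=(1-\lambda_k)x^k+\lambda_kM(x^k)+o(\lambda_k).\tag{7}$$
Since $f$ is convex and Lipschitz on the convex hull of $Q\cup M(Q)$,
$$f(x^{k+1})\le f(x^k)-\lambda_k\phi(x^k)+o(\lambda_k).\tag{8}$$

A fixed point of $M$ with support $W$ minimizes $f$ among the images supported in $W$. By strict concavity of the logarithm, this determines $(Rx)_i$ whenever $b_i>0$. Hence $f$ and $\mu$ take only finitely many values at fixed points.

Suppose that $f(x^k)$ does not converge. Choose an interval $[a,a']$, with $a<a'$, strictly between its lower and upper limits and free of these values of $f$. Then $\phi$ is bounded away from zero on $Q\cap\{a\le f\le a'\}$. By (8), for large $k$, $f(x^k)\le a'$ implies $f(x^{k+1})\le a'$. This is a contradiction.

Suppose next that $\phi(x^k)\ge2\delta>0$ for infinitely many $k$. By (7) and uniform continuity, there is $\tau>0$ such that, for these $k$, we have $\phi(x^l)\ge\delta$ whenever $l\ge k$ and $\sum_{i=k}^{l-1}\lambda_i\le\tau$. Summing (8) until this sum first exceeds $\tau$ produces decreases of at least $\tau\delta/2$ at arbitrarily late times. This contradicts the convergence of $f(x^k)$.

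Thus all cluster points are fixed points, and (7) gives $x^{k+1}-x^k\to0$. The bounded sequence $\mu(x^k)$ has vanishing increments and finitely many cluster values, so it converges. The last claim is the optimality condition at any cluster point. ∎

This already gives a repair which leaves the total variation of the denoised image unchanged.

**Corollary 1.** *If the constant $d\gamma_k$ is added to every pixel after the proximal step in (2), then $f(x^k)\to f^*$.*

*Proof.* By Proposition 2(a), $0\le\sigma_j^k\le2d\gamma_k$. If $\mu_j^\infty>1$, then eventually $x_j^{k+1}\ge(1+\delta\lambda_k)x_j^k$ for some $\delta>0$. This contradicts boundedness. ∎

We return to the unmodified iteration, to which Proposition 5 applies by Proposition 2(a).

**Proposition 6.** *If a run of (2) has $\mu_j^\infty>1$ for some $j$, then $\alpha>0$. For EM we have, in addition, $\theta\mu_j^\infty\le\liminf\gamma_k^{1/k}$.*

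*Proof.* For some $\delta>0$ and all large $k$,
$$x_j^{k+1}\ge(1+2\delta\lambda_k)x_j^k-d\lambda_k\zeta_k.$$
If $\delta x_j^k\ge d\zeta_k$ at one such index, then $x_j^{k+1}\ge(1+\delta\lambda_k)x_j^k$. Since $\zeta_k$ does not increase, both inequalities persist and $x_j^k\to\infty$. This is impossible, so
$$x_j^k<d\zeta_k/\delta\quad\text{for all large }k.\tag{9}$$

In particular $c_k=\min x^k$ tends to zero, whereas $\max x^k$ is bounded away from zero. Propositions 1(a) and 2(b) give, for large $k$,
$$c_{k+1}\ge(1-\lambda_k)c_k+\kappa\lambda_k\zeta_k.$$
Comparison with (3) yields $c_k\ge\kappa'\bar\zeta_k$ for some $\kappa'>0$. Together with (9), this gives $\alpha\ge\kappa'\delta/d>0$.

For EM, Proposition 2(c) gives $x_j^{k+1}\ge\theta\mu_j(x^k)x_j^k$ for large $k$. Taking $k$-th roots in (9) proves the second claim. ∎

For the converse, take $N\ge9$ and $h,\ell$ as in Proposition 3. Use one detector per pixel, with a small leak from $h$ into the detector of $\ell$:
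$$(Rx)_h=\frac{n-2}{n-1}\,x_h,\qquad(Rx)_\ell=x_\ell+\frac{x_h}{n-1},\qquad(Rx)_j=x_j\quad(j\ne h,\ell).\tag{10}$$
The data are exact:
$$b=Rx^\dagger,\qquad x^\dagger=B\big((1-\rho)\delta_h+\rho\,\delta_\ell\big).\tag{11}$$
The matrix is invertible and has unit column sums, and $x^\dagger$ is the unique maximum likelihood image.

For this problem, (4) holds whenever the detectors $h$ and $\ell$ lie in different strings, because the detectors within each string then see disjoint sets of pixels. We assume such strings, for example singletons.

**Proposition 7.** *Suppose that*
$$0<\rho<\frac{\alpha n-2}{2n-4}.$$
*For all sufficiently small $B>0$, iteration (2) on (10)–(11), started from the uniform image $x_j^0=B/n$, converges to $B\delta_h$. Moreover, $\mu_\ell^\infty=\nu:=1+(n-2)\rho>1$.*

*Proof.* The hypothesis says that $1<\nu<\alpha n/2$. For $0<c\le B/n$, let $X(c)$ equal $B-(n-1)c$ at $h$ and $c$ elsewhere. Then $(RX(c))_\ell=B/(n-1)$, while $b_\ell=\nu B/(n-1)$. Since the entries of $M(x)$ sum to $\sum_ib_i=B$,
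$$\mu_\ell(X(c))=\nu,\qquad M(X(c))=\nu c\,\delta_\ell+(B-\nu c)\delta_h.$$

We claim that if
$$(n-2)\nu c\le nd\zeta,\tag{12}$$
then one iteration with parameters $\lambda,\zeta$ maps $X(c)$ to $X(c')$, where
$$c'=\min\{B/n,\hat c\},\qquad\hat c=(1-\lambda)c+\lambda\frac{\nu c+d\zeta}{n-1}.\tag{13}$$

Let $y=\mathcal O(\lambda,X(c))$ and $\xi=(y-X(c'))/(\lambda\zeta)$. This vector has sum zero and a common value $\xi_*$ outside $\{h,\ell\}$. Also,
$$\xi_h=d-\frac{(n-1)(\hat c-c')}{\lambda\zeta}\le d.$$
If $c'=\hat c$, then $\xi_h=d$, and (12) gives
$$\xi_*\le\xi_\ell=\frac{(n-2)\nu c-d\zeta}{(n-1)\zeta}\le d.$$
If $c'=B/n$, then $X(c')$ is constant. Since $\nu c\le B/2$, we have $y_j\le y_\ell\le y_h$ for $j\ne h,\ell$.

In both cases $\xi_*\le\xi_\ell\le\xi_h\le d$. As the sum is zero, $-2d/(n-2)\le\xi_*\le0$. Proposition 3 gives $\xi\in\partial TV(0)$. Moreover, either $\xi_h=d$ or $B=nc'$, so
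$$\langle\xi,X(c')\rangle=\xi_h(B-nc')=d(B-nc')=TV(X(c')).$$
By (5), the claim follows.

It remains to check (12) along the run. Choose $k_0$ such that $2\nu\bar\zeta_k\le n\zeta_k$ for $k\ge k_0$. Put $A=2d/(n-2)$ and require
$$B\le nA\bar\zeta_{k_0}.\tag{14}$$
We argue by induction, starting from $c_0=B/n$. For $k\le k_0$ we have $c_k\le B/n\le A\bar\zeta_{k_0}$, so
$$(n-2)\nu c_k\le2d\nu\bar\zeta_{k_0}\le nd\zeta_{k_0}\le nd\zeta_k.$$
For $k\ge k_0$, the inequality $c_k\le A\bar\zeta_k$ implies (12) in the same way. Then (12) and (13) give
$$c_{k+1}\le(1-\lambda_k)A\bar\zeta_k+\lambda_kA\zeta_k=A\bar\zeta_{k+1}.$$
Thus $x^k=X(c_k)$ for every $k$, and $c_k\to0$. ∎

Small $B$ does not mean few photons: multiplying $R$ and $b$ by the same exposure time leaves the iteration unchanged. We can now answer the question of the introduction.

**Theorem 1.** *Fix $q\in\{1,2\}$ and the sequences $\lambda_k$ and $\zeta_k$. Iteration (2) satisfies $f(x^k)\to f^*$ for every grid, problem, allowed choice of strings and positive starting image if and only if*
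$$\liminf_{k\to\infty}\zeta_k/\bar\zeta_k=0.$$
*For EM the condition is $\liminf\gamma_{k+1}/\gamma_k=0$. When the condition fails, there is a counterexample with an invertible matrix, exact data and a uniform starting image.*

*Proof.* If $\alpha=0$, use Propositions 5 and 6. If $\alpha>0$, choose $N\ge9$ with $\alpha n>2$ and use Proposition 7. ∎

So no geometric or polynomial schedule is safe for EM on all grids. On the other hand, a non-summable schedule can be safe: hold $\gamma_k$ constant on very long blocks, and let the ratio of consecutive block values tend to zero.

**Theorem 2.** *Fix a grid with $N\ge9$ and consider superiorized EM with $\gamma_{k+1}/\gamma_k\to\alpha$.*

*(a) For $q=1$, we have $f(x^k)\to f^*$ for every problem and positive starting image if and only if $\alpha\le2/n$. More precisely, the supremum of $\max_j\mu_j^\infty$ over all runs equals $\max\{1,\alpha n/2\}$.*

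*(b) For $q=2$, this convergence holds in all cases if $\alpha\le1/(n-1)$, and fails in some case if $\alpha>2/n$.*

*Proof.* Here $\gamma_k^{1/k}\to\alpha$. By Proposition 6, any $\mu_j^\infty>1$ is at most $\alpha/\theta$. With Proposition 5, this gives the positive statements and the upper bound on the supremum. If $\alpha>2/n$, Proposition 7 realizes every value $\mu_\ell^\infty\in(1,\alpha n/2)$. Finally, $\mu_j^\infty=1$ on the support of any cluster point, so the supremum is at least $1$. ∎

On a $128\times128$ image, a geometric schedule can thus be safe only if the smoothing parameter shrinks by a factor of at least $8192$ per iteration.

### 3.3 Attracting Non-Optimal Images

The failure does not depend on the special form of (10) or on the choice of strings. A perimeter inequality is enough to make a fixed point of $M$ attracting.

**Theorem 3.** *Let $q=1$, and let $\bar x$ be a fixed point of $M$ with support $W\ne V$. Assume that the submatrix $(r_{ij})_{b_i>0,\,j\in W}$ has independent columns. Suppose that there are $a\in(0,\alpha)$ and $K>0$ with*
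$$K\sum_{j\in S}(\mu_j(\bar x)-a)<\operatorname{Per}(W\cup S)-\operatorname{Per}(W)\quad\text{for all nonempty }S\subset W^c.\tag{15}$$
*Then there are a neighborhood $U$ of $\bar x_W$ and an index $k_0$ with the following property. If, for some $k\ge k_0$, the iterate $x^k$ belongs to*
$$T_k=\{x>0:\ x_W\in U,\ x_j\le Ka\bar\zeta_k\text{ for }j\notin W\},$$
*then the run converges to $\bar x$.*

*Proof.* Write $\bar u=\bar x_W$ and $D=\operatorname{diag}(\bar x_j/p_j)_{j\in W}$. Let $H$ be the Hessian of $f$ at $\bar x$ in the variables of $W$. The Jacobian of $u\mapsto M(u,0)_W$ at $\bar u$ is $I-DH$.

The matrix $DH$ is self-adjoint and positive definite for the inner product $u^TD^{-1}u'$. Its entries are nonnegative and $DH\bar u=\bar u>0$, so its spectral radius is $1$. Hence $\|I-DH\|<1$ in the associated norm. On a small closed ball $U$ of positive vectors about $\bar u$ we therefore have, for some $\eta\in(0,1)$,
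$$\|M(u,0)_W-\bar u\|\le(1-\eta)\|u-\bar u\|.$$
Choose $\delta>0$ such that (15) persists with $\mu_j(\bar x)+\delta$ in place of $\mu_j(\bar x)$. Shrink $U$ so that $\mu_j(u,0)\le\mu_j(\bar x)+\delta/2$ on it.

Let $x\in T_k$, $y=\mathcal O(\lambda_k,x)$ and $x'=P_{\gamma_k}(y)$. Propositions 1(c) and 2(a) give, uniformly over $T_k$,
$$\|x'_W-\bar u\|\le(1-\eta\lambda_k)\|x_W-\bar u\|+o(\lambda_k).\tag{16}$$
Thus $x'_W\in U$ for large $k$. For large $k$ we also have $a\bar\zeta_k\le\zeta_k$, so for $j\notin W$,
$$y_j\le(1-\lambda_k)Ka\bar\zeta_k+\lambda_k(\mu_j(\bar x)+\delta)K\zeta_k=Ka\bar\zeta_{k+1}+K\gamma_k(\mu_j(\bar x)+\delta-a).$$

Suppose that $S=\{j\notin W:x'_j>Ka\bar\zeta_{k+1}\}$ is nonempty. For large $k$, both $W^c$ and $(W\cup S)^c$ are sublevel sets of $x'$. Subtracting the two instances of (6) and using (15), we get
$$\sum_{j\in S}x'_j=\sum_{j\in S}y_j-\gamma_k\big(\operatorname{Per}(W\cup S)-\operatorname{Per}(W)\big)<|S|\,Ka\bar\zeta_{k+1}.$$
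This contradicts the definition of $S$. Therefore $x'\in T_{k+1}$. Convergence follows from (16), $\sum\lambda_k=\infty$ and $\bar\zeta_k\to0$. ∎

After the first $k_0$ terms of the schedules are discarded, $\bar x$ thus attracts an open set of starting images. Condition (15) allows $\mu_j(\bar x)>1$, and it is easily met in a large field of view.

**Corollary 2.** *Let $W\subset\mathbb Z^2$ be a finite nonempty set whose perimeter strictly increases under every finite enlargement. Fix $0\le a_0<\alpha$ and $\Sigma\ge0$. On every sufficiently large grid, (15) holds for suitable $a$ and $K$ whenever*
$$\sum_{j\notin W}(\mu_j(\bar x)-a_0)_+\le\Sigma.$$

*Proof.* Take $a\in(a_0,\alpha)$ and $K=1/(1+\Sigma)$. The left side of (15) is less than $1-K(a-a_0)|S|$. This is at most $-\operatorname{Per}(W)$ once $|S|$ exceeds a bound $L$ independent of $N$. If $|S|\le L$ and $N$ is large, cut the periodic grid along a row and a column that avoid $S$ and the bounding box of $W$. The planar hypothesis then shows that the right side of (15) is at least $1$. ∎

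The hypothesis on $W$ holds if any two of its pixels differ by at least $2$ in both coordinates. Indeed, an enlargement either meets a new row or column, or still consists of isolated pixels. In either case its perimeter exceeds $4|W|$.

## 4 Worked Examples

The values below come from the preceding formulas; no simulations are involved. In all three examples $\alpha=1$.

### 4.1 Two Point Sources

**Setup.** Take the EM parameters of [7]: $N=128$, isotropic TV, a uniform start, and $\gamma_k=0.075/(k+1)^{1+\varepsilon}$ in our normalization, with $\varepsilon$ the machine epsilon. In (10)–(11), let the sources have intensities $0.06$ and $0.04$. Then $2\nu/n<0.801$, so we may take $k_0=5$, and $B=0.1$ satisfies (14).

**Result.** One iteration of plain EM recovers both intensities to within $2\cdot10^{-6}$. The superiorized iteration converges instead to a single source of intensity $0.1$. Its limiting loss in log-likelihood is $b_\ell\log\nu+b_h\log(1-\rho)$, about $3.2$ per detected photon.

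### 4.2 Parallel Projections

**Setup.** Let $q=1$, and let $R$ sum the image along lattice rays in $J\ge2$ fixed directions across a square field of view. Place a source of any intensity $E>0$ at the origin. Place one unit source on each of the $J$ rays through the origin, and call this set $W$. By choosing rapidly increasing distances, we arrange that no two pixels of $W$ share a ray and that any two differ by at least $2$ in both coordinates. The data are exact.

**Result.** Let $\bar x=(1+E/J)\mathbf 1_W$. At each pixel of $W$, the $J$ ratios $b_i/(R\bar x)_i$ are positive and sum to $J$, so $\bar x$ is a fixed point. The columns indexed by $W$ have disjoint supports, so the rank hypothesis holds. At the origin,
$$\mu_{(0,0)}(\bar x)=\frac{1+E}{1+E/J}>1,$$
and $\bar x$ is not optimal.

A pixel on at most one ray with counts has $\mu_j(\bar x)\le a_0:=(1+E)/(J+E)<1$. The remaining pixels are bounded in number, and their multipliers are bounded, independently of $N$. By Corollary 2 and Theorem 3, $\bar x$ is attracting on all large grids. It omits the central source, however bright that source is.

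### 4.3 A Strictly Convex Likelihood

**Setup.** Let $q=1$, and let $R$ be the identity with column $h$ replaced by $\mathbf 1/n$. Put $b_h=(n-2)/2$, $b_\ell=2$, and $b_j=1/2$ otherwise. Since $R$ is invertible and $b>0$, the function $f$ is strictly convex.

**Result.** The image $\bar x=n\delta_h$ is a fixed point with $\mu_j(\bar x)=b_j$ for $j\ne h$, so it is not optimal. Corollary 2 applies with $a_0=1/2$ and $\Sigma=3/2$.

On a large grid, use a tail of the SAEM schedules of [7], for which $\sum\lambda_k^2<\infty$ and $\sum\gamma_k<\infty$. Theorem 3 gives positive, bounded runs with bounded gradients and summable errors that converge to $\bar x$. Hence Propositions 3 and 4 of [7], read for the Poisson likelihood, need an additional hypothesis on the perturbations.

## 5 Conclusions

Proximal TV superiorization preserves likelihood maximization on all emission problems exactly when $\liminf\zeta_k/\bar\zeta_k=0$. Denoising lifts empty regions to a level of order $\bar\zeta_k$, while a missing source must exceed a level of order $\zeta_k$ to be sure of growing back. If the two levels remain comparable, the source can stay hidden forever. Adding the constant $d\gamma_k$ after each denoising step removes the obstruction.

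The results concern limits of the iteration with exact proximal steps and periodic boundary conditions. They do not assess images obtained by early stopping or by subgradient superiorization. For isotropic TV, Theorem 1 is exact, but the fixed-grid threshold is determined only within a factor of two, and we have not proved an analogue of Theorem 3.
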